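\documentclass{article}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\def\ind{{\bf 1}}
\def\pr{{\rm Pr}}
\def\E{{\mathbb E}}
\def\A{{\mathcal A}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\Q{{\mathcal Q}}
\def\Y{{\mathcal Y}}
\def\Z{{\mathcal Z}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assump}{Assumption}

\title{A short proof that structural query-by-committee is consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Dasgupta and Tosh that {\it structural query-by-committee} converges almost surely to its target under noisy feedback. A single argument covers the 0-1 loss and general losses, holds for every value of the update parameter, and imports only the strong law of large numbers for bounded i.i.d.\ variables.
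\end{abstract}

\section{Introduction}

{\it Structural query-by-committee} (structural QBC) is an algorithm of Dasgupta and Tosh~\cite{DT18,TD18} for learning a classifier, a clustering, or some other structure from an expert who comments on small pieces of it. It keeps a posterior $\pi_t$ over candidate structures, and its main guarantee is {\it consistency}: the mass $\pi_t(g^*)$ of the target tends to 1 almost surely, despite noise in the feedback. This is Theorem~8 of \cite{DT18} for the 0-1 loss and Theorem~11 for general losses.

The original proof shows that $1/\pi_t(g^*)$ is a supermartingale when the update parameter $\beta$ is small, bounds its drift, and applies martingale convergence. The drift bound is the laborious part, because the expert may choose an uninformative piece of an informative query. It is obtained by estimating the uncertainty of the query, splitting its pieces at a tuned threshold, and taking a union bound. In all, the 0-1 loss takes five lemmas, and general losses take three more.

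We instead follow one wrong structure $g$ at a time. Its odds against $g^*$ move only when the expert answers a question that $g$ gets wrong, and if this happens infinitely often, the law of large numbers sends them to zero. On the other hand, as long as $g$ keeps its mass, the algorithm will keep showing $g$ itself to the expert, and then {\it any} mistake that the expert picks is such a question. We thus never have to measure how informative a query is, and we need no potential function, no martingale theory, and no upper bound on $\beta$.

Sections~\ref{sec:setting} and~\ref{sec:sqbc} recall the model and the algorithm. The whole proof is in Section~\ref{sec:consistency}, and Section~\ref{sec:related} discusses the earlier work on which it draws. The appendix, which is not needed for consistency, recovers the rates of \cite{DT18} as well.

\section{Interactive structure learning}
\label{sec:setting}

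We work in the finite setting of \cite[Section~5]{DT18}. A {\it structure} is a function $g : \A \to \Z$ from {\it atomic questions}, or atoms, to predictions. The learner has a finite class $\G$ of structures, which contains the target $g^*$, and a prior $\pi$ on $\G$. The expert's answers lie in a set $\Y$, and predicting $z$ when the answer is $y$ costs $\ell(z,y)$.

There is a finite pool $\Q$ of {\it queries}, with a distribution $\nu$. Each query $q$ consists of a finite set of atoms $A(q)$, and the {\it snapshot} $g(q)$ is the restriction of $g$ to $A(q)$. Structures are {\it locally checkable}: every $g \neq g^*$ has $g(q) \neq g^*(q)$ for some $q$ with $\nu(q) > 0$. (The proofs in \cite{DT18} take $\nu$ to be positive on all of $\Q$.)

\section{Structural QBC}
\label{sec:sqbc}

\begin{figure}[t]
\begin{center}
\fbox{
\begin{minipage}{5.4in}
\vskip.05in
Start from $\pi_0 = \pi$. In round $t = 1, 2, \ldots$:
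\begin{enumerate}
\item Sample the structure to be displayed, $g_t \sim \pi_{t-1}$.
\item Sample $q \sim \nu$ and $h, h' \sim \pi_{t-1}$, and accept $q$ with probability $d(h,h';q)$. Repeat until a query is accepted, and call it $q_t$.
\item Display $g_t(q_t)$. The expert picks an atom $a_t \in A(q_t)$ and gives an answer $y_t$.
\item Set $\pi_t(g) \propto \pi_{t-1}(g) \exp(-\beta \, \ell(g(a_t), y_t))$.
\end{enumerate}
\vskip.05in
\end{minipage}}
\end{center}
\caption{The algorithm of \cite{DT18}, with parameter $\beta > 0$. Every sample uses fresh randomness.}
\label{fig:sqbc}
\end{figure}

The algorithm appears in Figure~\ref{fig:sqbc}. It comes in two versions.
\begin{itemize}
\item 0-1 loss. Here $\Z = \Y$ and $\ell(z,y) = \ind[z \neq y]$, and $d(h,h';q)$ is the fraction of atoms in $A(q)$ on which $h$ and $h'$ differ.
\item General losses. Here $\Z$ lies in a Euclidean space, and $d(h,h';q)$ is the average of $\|h(a) - h'(a)\|^2$ over $A(q)$, divided by a constant that brings it into $[0,1]$.
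\end{itemize}
All we will use about $d$ is that it is positive whenever $h(q) \neq h'(q)$. In particular, step~2 halts almost surely if $0 < \pi_{t-1}(g^*) < 1$. If $\pi_{t-1}(g^*) = 1$, the run is over and the posterior stays fixed.

Let $\F_t$ be the sigma-field generated by $(q_s, a_s, y_s)$ for $s \leq t$. As in \cite{DT18}, the noise is described by fixed distributions $\eta(\cdot \, | \, a,q)$ on $\Y$: given $\F_{t-1}$, $q_t$ and $a_t$, the answer $y_t$ is drawn from $\eta(\cdot \, | \, a_t,q_t)$.

\section{Consistency of structural QBC}
\label{sec:consistency}

Suppose throughout that $\pi(g^*) > 0$. Define the {\it odds} of a structure $g$ to be
\[ r_t(g) \ = \ \frac{\pi_t(g)}{\pi_t(g^*)}, \]
and say that round $t$ {\it tests} $g$ if $g(a_t) \neq g^*(a_t)$. We first see what tests do to the odds, and then check that enough tests occur.

\subsection{The effect of testing}

Of the noise, we ask only that the target's prediction be the best one on average.

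\begin{assump}
\label{assump:noise}
The loss is bounded, and for all $q \in \Q$, $a \in A(q)$, and $z \in \Z$ with $z \neq g^*(a)$,
\[ \E_{y \sim \eta(\cdot | a,q)} \left[ \ell(z,y) - \ell(g^*(a),y) \right] \ > \ 0 . \]
\end{assump}

\noindent This follows from the hypotheses of either of the original theorems.
\begin{itemize}
\item 0-1 loss. The expectation equals $\eta(g^*(a) \, | \, a,q) - \eta(z \, | \, a,q)$. Massart's condition \cite[Assumption~1]{DT18} says that this is at least a constant $\lambda > 0$.
\item General losses. The loss is bounded by \cite[Assumption~3]{DT18}, and \cite[Assumption~4]{DT18} says that the expectation is at least $\lambda \|z - g^*(a)\|^2$ for a constant $\lambda > 0$.
\end{itemize}

\begin{lemma}
\label{lem:odds}
Under Assumption~\ref{assump:noise}, the following holds almost surely for each $g \in \G$: the odds $r_t(g)$ converge to a finite limit, and the limit is zero if $g$ is tested infinitely often.
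\end{lemma}

\begin{proof}
We may draw the answers in advance. For each $q$ and $a \in A(q)$, independently take an i.i.d.\ sequence $Y^{q,a}_1, Y^{q,a}_2, \ldots$ from $\eta(\cdot \, | \, a,q)$, and use its $n$th entry as the answer the $n$th time that $(q_t,a_t) = (q,a)$. An unread entry is independent of everything seen so far, so the law of the run is unchanged.

Let $N_t(q,a)$ be the number of entries of this sequence read by the end of round $t$. Normalizing constants cancel in the odds, as do the losses of rounds that do not test $g$. Hence
\[ r_t(g) \ = \ r_0(g) \exp \Bigg( -\beta \sum_{(q,a) : \, g(a) \neq g^*(a)} R_{q,a}\big(N_t(q,a)\big) \Bigg), \]
where
\[ R_{q,a}(n) \ = \ \sum_{i=1}^n \big( \ell(g(a), Y^{q,a}_i) - \ell(g^*(a), Y^{q,a}_i) \big) . \]
Each of these finitely many random walks has bounded i.i.d.\ steps of positive mean. By the strong law of large numbers, almost surely they all tend to $+\infty$. On this event, the term $R_{q,a}(N_t(q,a))$ is eventually constant if $N_t(q,a)$ stays bounded, and tends to $+\infty$ otherwise. So $r_t(g)$ has a finite limit. If $g$ is tested infinitely often, at least one term is of the second kind, and the limit is zero.
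\end{proof}

To see why $\beta$ need not be small, consider a binary atom that is answered correctly with probability $p \in (1/2,1)$. Under the 0-1 loss, a test multiplies the odds by $e^{-\beta}$ with probability $p$ and by $e^{\beta}$ otherwise. Once $e^\beta > p/(1-p)$, this factor has mean greater than 1, and $1/\pi_t(g^*)$ ceases to be a supermartingale. But the {\it logarithm} of the factor has negative mean for every $\beta > 0$, which is all that Lemma~\ref{lem:odds} uses.

\subsection{The supply of tests}

Our second assumption is \cite[Assumption~2]{DT18}: an expert who is shown a faulty snapshot has some chance of addressing one of its faults.

\begin{assump}
\label{assump:feedback}
There is a constant $p_o > 0$ such that, given $\F_{t-1}$, $g_t$ and $q_t$ with $g_t(q_t) \neq g^*(q_t)$, the chosen atom satisfies $g_t(a_t) \neq g^*(a_t)$ with probability at least $p_o$.
\end{assump}

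\begin{lemma}
\label{lem:tests}
Under Assumption~\ref{assump:feedback}, the following holds almost surely for each $g \neq g^*$: if $\pi_t(g)$ and $\pi_t(g^*)$ both have positive limits, then $g$ is tested infinitely often.
\end{lemma}

\begin{proof}
Fix $q$ with $\nu(q) > 0$ and $g(q) \neq g^*(q)$. One way for round $t$ to test $g$ is that step~1 samples $g$, the first pass of step~2 samples $(q,g,g^*)$ and accepts, and the expert picks an atom on which the displayed structure is wrong. Thus
\[ p_t \ := \ \pr(\mbox{round $t$ tests $g$} \, | \, \F_{t-1}) \ \geq \ \pi_{t-1}(g) \cdot \nu(q) \, \pi_{t-1}(g) \, \pi_{t-1}(g^*) \, d(g,g^*;q) \cdot p_o . \]
On a run where the claim fails, the right-hand side has a positive limit and yet the tests stop. So for some integer $m \geq 1$, the event
\[ B_t \ = \ \{ p_t \geq 1/m \mbox{ and round $t$ does not test $g$} \} \]
occurs for every $t > m$. But for fixed $m$, we have $B_t \in \F_t$ and $\pr(B_t \, | \, \F_{t-1}) \leq 1 - 1/m$, whence
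\[ \pr(B_{m+1} \cap \cdots \cap B_{m+n}) \ \leq \ (1 - 1/m)^n \ \longrightarrow \ 0 \quad \mbox{as $n \to \infty$.} \]
The failing runs therefore lie in a countable union of null sets.
\end{proof}

\noindent The two lemmas together give consistency.

\begin{thm}
\label{thm:consistency}
Suppose Assumptions~\ref{assump:noise} and~\ref{assump:feedback} hold and $\pi(g^*) > 0$. For either version of structural QBC and any $0 < \beta < \infty$, we have $\pi_t(g^*) \to 1$ almost surely.
\end{thm}

\begin{proof}
Take a run on which the conclusions of both lemmas hold for all structures, and let $r_\infty(g)$ be the limit of $r_t(g)$. Since $\G$ is finite and $r_t(g^*) = 1$,
\[ \pi_t(g) \ = \ \frac{r_t(g)}{\sum_{h} r_t(h)} \ \longrightarrow \ \frac{r_\infty(g)}{\sum_{h} r_\infty(h)} , \]
and this limit is positive for $g = g^*$. If it were also positive for some $g \neq g^*$, then $g$ would be tested infinitely often by Lemma~\ref{lem:tests}, and Lemma~\ref{lem:odds} would give $r_\infty(g) = 0$, a contradiction. So all the limiting mass is on $g^*$.
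\end{proof}

Theorem~\ref{thm:consistency} contains Theorems~8 and~11 of \cite{DT18}. It also drops their Lipschitz condition on the loss, and the upper bounds on $\beta$ that their proofs use in the presence of noise (for instance, $\beta \leq \lambda/2$ for the 0-1 loss). The same proof covers two variations that are mentioned in that paper.
\begin{itemize}
\item The noiseless 0-1 setting with $\beta = \infty$. The odds of $g$ are constant until its first test and zero afterwards, so Lemma~\ref{lem:odds} is immediate. The rest is unchanged.
\item Several answers in a round. The analysis in \cite{DT18} keeps one of them at random, which at worst divides $p_o$ by $\max_q |A(q)|$. We can also keep them all, each being a fresh draw from $\eta$, and say that a round tests $g$ if $g$ is wrong on any of the answered atoms.
\end{itemize}

\section{Related work}
\label{sec:related}

Two lines of work are relevant here: the one that produced the theorem, and the one that supplies our method.

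\paragraph{Interactive learning with noise.} Structural QBC combines query-by-committee~\cite{SOS92,FSST97} with the partial correction model of Dasgupta and Luby~\cite{DL17}, whose noiseless analysis also tracks the chance that feedback lands on an atom where a given hypothesis is wrong. The algorithm, its feedback assumptions, and the consistency theorem are due to Dasgupta and Tosh~\cite{DT18,TD18}, and we know of no proof of that theorem other than theirs. Their potential $1/\pi_t(g^*)$ is, up to an additive constant, the one used by Burnashev and Zigangirov~\cite{BZ74} for noisy binary search and by Nowak~\cite{N11} for its generalization. Tosh and Hsu~\cite{TH19} later proved consistency of a diameter-based algorithm with a related potential, again for small $\beta$.

\paragraph{Sequential experiments and posterior sampling.} The ingredients of our proof are classical. Studying adaptively chosen experiments through pairwise log-likelihood ratios goes back at least to Chernoff~\cite{C59}, and Tatsuoka and Ferguson~\cite{TF03} give conditions on the experiments under which a Bayesian posterior on a finite set converges almost surely to the truth. Lemma~\ref{lem:odds} is a version of this principle for an update based on a loss. Drawing the answers in advance is the reward-stack construction from the bandit literature~\cite{LS20}.

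Proving consistency by showing that a sampling rule cannot stop exploring is also a familiar plan. It is used by Frazier and Powell~\cite{FP11} for sequential Bayesian sampling and by May et al.~\cite{MKLL12} for Thompson sampling. A recent instance, which works with posterior odds under a correctly specified likelihood, is \cite[Proposition~5]{P26}. The last step of Lemma~\ref{lem:tests} is an easy case of L\'evy's extension of the Borel--Cantelli lemma~\cite{W91}.

What we add is the observation that this plan fits structural QBC. Because the displayed structure is itself a sample from the posterior, Assumption~\ref{assump:feedback} can be applied to each wrong structure separately, and the expert's freedom of choice then causes no difficulty.

\appendix

\section{Convergence rates}

Theorem~\ref{thm:consistency}, like the theorems it reproves, gives no rate. For the 0-1 loss, \cite[Theorem~14]{DT18} obtains one under further hypotheses on the {\it shrinkage} $S(\pi,a) = 1 - \max_y \pi(\{g : g(a) = y\})$. These enter the proof only through the following consequence, for constants $0 < \tau, s_o < 1$:
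\begin{equation}
\label{eq:shrinkage}
\E[S(\pi_{t-1}, a_t) \, | \, \F_{t-1}] \ \geq \ s_o \quad \mbox{whenever } \pi_{t-1}(g^*) \leq \tau .
\end{equation}
The rate can also be read off from the odds. Here we do use the original potential, together with Markov's inequality in the manner of Nowak~\cite{N11}.

\begin{thm}
\label{thm:rate}
Consider the 0-1 loss, and suppose that (\ref{eq:shrinkage}) and Massart's condition with margin $\lambda$ hold. Assume either that $\lambda = 1$ and $\kappa = 1 - e^{-\beta}$, or that $\beta \leq \lambda/2$ and $\kappa = \beta\lambda/2$. If $T$ is the first time at which $\pi_T(g^*) > \tau$, then for every $t \geq 0$,
\[ \pr(T > t) \ \leq \ \frac{(1 - \kappa s_o)^t}{\pi(g^*)} . \]
\end{thm}

\begin{proof}
Condition on $\F_{t-1}$, $q_t$ and $a_t$. The odds of an untested structure do not move, and those of a tested structure are multiplied by $e^{-\beta X}$, where $|X| \leq 1$ and $\E X \geq \lambda$. This factor has mean at most $1 - \kappa$. Indeed, in the first case $X = 1$, and in the second, the inequality $e^x \leq 1 + x + x^2$ for $|x| \leq 1$ bounds the mean by $1 - \beta\lambda + \beta^2$.

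Let $W_t = \sum_g r_t(g) = 1/\pi_t(g^*)$. The tested structures account for a fraction at least $S(\pi_{t-1},a_t)$ of $W_{t-1}$, so (\ref{eq:shrinkage}) gives $\E[W_t \, | \, \F_{t-1}] \leq (1 - \kappa s_o) W_{t-1}$ on the event $\{T > t-1\} \in \F_{t-1}$. Since $W_t \geq 1$,
\[ \pr(T > t) \ \leq \ \E\big[W_t \, \ind[T > t]\big] \ \leq \ (1 - \kappa s_o) \, \E\big[W_{t-1} \, \ind[T > t-1]\big] \ \leq \ \cdots \ \leq \ (1 - \kappa s_o)^t \, W_0 . \qedhere \]
\end{proof}

Thus $T \leq \big\lceil \frac{1}{\kappa s_o} \ln \frac{1}{\delta \pi(g^*)} \big\rceil$ with probability at least $1 - \delta$. Up to rounding, this implies both bounds of \cite[Theorem~14]{DT18}. It also makes their quadratic dependence on $1/(\kappa s_o)$ linear, an improvement that Dasgupta and Tosh expected to be possible.

\end{document}
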